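# NECESSARY AND SUFFICIENT CONDITIONS OF EXTREMUM IN THE FORM OF A LINEAR MATRIX INEQUALITY

Claude

*Autonomous unpublished manuscript*

We determine when the necessary and the sufficient conditions for a local minimum of a polynomial can be closed into one linear matrix inequality in its coefficients and auxiliary unknowns. Let the feasible set be closed and semialgebraic, of dimension $k$ at the point under study. Such a criterion exists for every bound on the degree if and only if $k\le 2$. No regularity of the constraints is needed, and in the plane the criterion has polynomial size. For $k\ge3$ and large degree there is no criterion even if a semialgebraic family of scalar linear inequalities with $k-1$ parameters is added, whereas $k$ parameters suffice. In particular, for $n\ge3$ variables and large degree, it does not help to add non-negativity of finitely many quasi-homogeneous forms in $n$ variables whose coefficients are affine in the same unknowns. Without constraints, the matrix criterion exists in degree $d$ exactly when $n\le2$, or $d\le3$, or $n=3$ and $d\le5$.

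## 1. INTRODUCTION

This paper takes up a question from Nefedov's work [1]. Let $p$ be a polynomial in $x=(x_1,\dots,x_n)$ with $p(0)=0$, and ask whether $0$ is a point of local minimum. When the Hessian is positive semidefinite and singular, Sylvester's criterion gives no answer. In [1] one then turns to the quasi-homogeneous forms attached to the compact faces of the Newton polyhedron. Their non-negativity is necessary, and their positivity off the coordinate hyperplanes is sufficient. For one variable the two conditions *close*, that is, merge into one. In [1] the conditions are closed for sums of two quasi-homogeneous forms in two variables, and the general case is left open.

Local minimality is decidable by quantifier elimination, and there are special algorithms such as [2]. The issue is therefore the form of the criterion. The polynomials with a local minimum at $0$ form a convex cone. It is natural to ask for a criterion like the second-order condition: one matrix, affine in the coefficients of $p$ and in some auxiliary unknowns, must be positive semidefinite. Such a criterion needs no roots and no case distinctions. It can also serve as a convex constraint when the coefficients of $p$ are to be chosen. For example, $ax^2+bx^3+cx^4$ has a local minimum at $0$ if and only if

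$$\begin{pmatrix}a&b/2\\ b/2&c+\lambda a\end{pmatrix}\succeq0\quad\text{for some }\lambda\in\mathbb R .$$

The closest earlier results are those of Scheiderer on non-negativity on a *fixed* semialgebraic set. There a matrix criterion exists in all degrees for sets of dimension at most 1 [4], and not for sets of higher dimension [5]. It fails already for sextics on a disc. Local minima of cubics were characterized, and found by semidefinite programming, by Ahmadi and Zhang [3].

Our main results are Theorems 3 and 4. They concern a closed semialgebraic feasible set of local dimension $k$.

- If $k\le2$, local minimality has a matrix criterion in every degree, however singular the set is.
- If $k\ge3$ and the degree is large, it has none, even with an additional $(k-1)$-parameter semialgebraic family of scalar linear inequalities.
- If $k=2$ and the degree is large, a one-parameter family of scalar linear inequalities alone is not enough.

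The second statement shows that the difficulty in three variables goes beyond that of recognizing non-negative forms. The third shows that non-negativity of one-variable polynomials cannot replace the matrix in two variables. We also give an explicit criterion in the plane (Theorem 1), and a local analogue of Hilbert's list of the cases where non-negative forms are sums of squares (Theorem 5).

Theorem 1 is a direct combination of classical facts: sums of squares in dimension two [6], [7], and a Bézout estimate of the kind used in [8]. Theorem 3 rests on [4] and on Theorem 2, which eliminates the quantifier "for all sufficiently small $t$" from a linear matrix inequality. Other constructions for non-closed sets are given in [9]. The proof of Theorem 4 uses the duality idea of [10] and Scheiderer's passage to an infinitesimal copy of a polynomial that is not a sum of squares [5] (see also [11]). Its new step is a comparison of two neighbouring families of curves.

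## 2. PROBLEM STATEMENT. UNIFORM ORDERS OF VANISHING

Let $S\subset\mathbb R^n$ be closed and semialgebraic, let $0$ be a non-isolated point of $S$, and let $k=\dim_0S$. Denote by $\mathcal P_d$ the space of polynomials of degree at most $d$ with $p(0)=0$. Let $M_d(S)$ consist of those $p\in\mathcal P_d$ that have a local minimum on $S$ at $0$, and $M_d^+(S)$ of those for which it is strict. Standard facts about semialgebraic sets are taken from [12].

We study descriptions of a set $K$ of the form

$$p\in K\iff\exists\lambda\in\mathbb R^l:\quad A(p,\lambda)\succeq0,\quad g(p,\lambda)\ge0\ \text{ for all }g\in T. \tag{2.1}$$

Here $A$ is a symmetric matrix affine in $(p,\lambda)$, and $T$ is a semialgebraic set of affine functions of $(p,\lambda)$. The number of parameters of the description is $\dim T$.

If $T$ can be taken empty, $K$ is called a *spectrahedral shadow*, or briefly a *shadow*. Linear equations may be included in the matrix inequality. Finite intersections, affine images and affine preimages of shadows are shadows. So is the cone of affine functions that are non-negative on a shadow [13].

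**Example 1.** A quasi-homogeneous form in $n$ variables, always with positive weights, is non-negative if and only if it is so on the unit sphere. Hence non-negativity of finitely many such forms, with coefficients affine in $(p,\lambda)$, is a condition with $\dim T\le n-1$.

Let $p=\varphi_1+\varphi_2$ be a sum of two forms with the same weights and increasing weighted degrees. Then $0$ is a local minimum if and only if $\varphi_1\ge0$ and $\lambda\varphi_1+\varphi_2\ge0$ on the sphere for some $\lambda$. So the class treated in [1, Section 6] has a description with $\dim T\le 1$.

**Lemma 1** (Scheiderer).

1) The closed convex hull of a semialgebraic set of dimension at most 1 is a shadow [4].

2) The cones of non-negative sextic forms in three variables and of non-negative quartic forms in four variables are not shadows [5].

**Lemma 2.** Let $h(z,t)$ be a semialgebraic function on $Z\times(0,t_0)$. There are integers $q,m$ such that, for every $z$ and all small $t$, the function $h(z,t)$ is either zero or a convergent Laurent series in $t^{1/q}$ whose order lies in $[-m,m]$.

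**Proof.** Take polynomials describing the graph of $h$. For fixed $z$, multiply those that do not vanish identically in $(t,h)$. The graph of $h(z,\cdot)$ has empty interior, so this product vanishes on it. Its degree is at most a number $m$ independent of $z$. The Newton–Puiseux theorem gives the claim with $q=m!$. ∎

**Assertion 1.** Let $V$ be a finite-dimensional space of convergent power series vanishing at $0$. There is an even $N$ such that for all $p\in V$ the following are equivalent:

1) $p$ has a local minimum on $S$ at $0$;

2) $p\ge-C|x|^N$ on $S$ near $0$ for some $C$;

3) $j^Np+|x|^N\in M_N(S)$, where $j^Np$ is the Taylor polynomial of degree $N$.

The minimum is strict if and only if $j^Np-|x|^N\in M_N(S)$.

**Proof.** Let $h(p,r)=\min\{p(x):x\in S,\ |x|=r\}$. For each $p$, either $h=0$ for small $r$, or $h\sim cr^\kappa$ with $c\neq0$. Only finitely many $\kappa$ occur. For polynomials this follows from Lemma 2. For series it is Miller's theorem that a definable family in a polynomially bounded o-minimal structure, here $\mathbb R_{\rm an}$, has finitely many leading exponents [14]. Take $N$ greater than all of them and use $p-j^Np=O(|x|^{N+1})$. ∎

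**Remark 1.** Let $\mathbb B$ be a closed ball about $0$ with $\dim(S\cap\mathbb B)=k$. By Assertion 1, $p\in M_d(S)$ if and only if $p+\lambda|x|^N\ge0$ on $S\cap\mathbb B$ for some $\lambda$. Thus a description with $\dim T\le k$ always exists.

**Lemma 3.** There are finitely many smooth irreducible real varieties $X_i$ of dimension at most $k$, with $X_i(\mathbb R)$ compact, and morphisms $\rho_i:X_i\to\mathbb A^n$, generically finite onto their images, such that

$$S\cap\mathbb B=\bigcup_i\rho_i(X_i(\mathbb R)).$$

If $\dim X_i>0$, the divisor of $|\rho_i|^2$ has simple normal crossings.

**Proof.** By the finiteness theorem, $S\cap\mathbb B$ is a finite union of sets $\{g_1\ge0,\dots,g_s\ge0\}$. Each is the projection of the compact real locus of the variety $\{y_j^2=g_j(x)\}$, which is finite over $\mathbb A^n$. Apply Hironaka's theorem [15] to each irreducible component of the Zariski closure of this real locus, and to the function $|x|^2$. The resolution is proper, and it is an isomorphism outside a subvariety of smaller dimension. Repeat with the real points of that subvariety. ∎

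## 3. THE CASE OF TWO VARIABLES. AN EXPLICIT CRITERION

We write $\mathbb R\{t\}$ for the ring of convergent power series. The next fact is classical (cf. [6], [7]).

**Assertion 2.** Let $P\in\mathbb R\{t\}[u]$ have degree at most $2d$ in $u$, and let $P\ge0$ for all real $u$ and all small $|t|$. Then $P=P_1^2+P_2^2$, where $P_i\in\mathbb R\{t\}[u]$ have degree at most $d$ in $u$.

**Proof.** Factor $P$ over the fraction field $\mathbb K$ of $\mathbb R\{t\}$. The leading coefficient is non-negative on both sides of $0$, hence a square.

Let $Q$ be a monic irreducible factor of odd multiplicity. The field generated by a root of $Q$ either contains $i$, or consists of the real convergent Laurent series in $s$, where $t=\pm s^q$. In the second case $P(t,\cdot)$ would change sign. So $Q=R\bar R$ over $\mathbb K(i)$.

Thus $P$ is a sum of two squares in $\mathbb K[u]$. Neither their lowest terms in $t$ nor their highest terms in $u$ can cancel. This excludes negative powers of $t$ and bounds the degrees. ∎

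Let $w_N$ be the column of monomials $t^iu^j$ with $0\le i<N$ and $0\le j\le d$. Consider the condition

$$P(t,u)\equiv w_N^{\mathsf T}Gw_N\pmod{t^N}\quad\text{for some }G\succeq0. \tag{3.1}$$

Under the hypotheses of Assertion 2 it holds for every $N$. Conversely, if $\deg_uP\le2d$, then (3.1) implies that for small $|t|$

$$P(t,u)\ge-C|t|^N(1+u^2)^d\quad\text{for all }u. \tag{3.2}$$

**Theorem 1.**

1) A polynomial $p(x,y)\in\mathcal P_d$ has a local minimum at $0$ if and only if (3.1) holds with $N=d^2+1$ and

$$P(t,u)=(1+u^2)^d\,p\Big(t\,\frac{1-u^2}{1+u^2},\ t\,\frac{2u}{1+u^2}\Big).$$

2) If the boundary of $S\subset\mathbb R^2$ lies on an algebraic curve of degree at most $d$, then $M_d(S)$ is described by a linear matrix inequality of order $O(d^6)$.

**Proof.** By Bézout's theorem, on a half-branch at $0$ of a curve of degree at most $d$, the polynomial $p$ either vanishes or has order at most $d^2$ in the distance to $0$.

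1) Necessity follows from Assertion 2. For sufficiency, note that the minimum of $p$ on the circle of small radius $t$ is attained along a half-branch of $xp_y-yp_x=0$. If this polynomial is zero, take a coordinate axis instead. A negative minimum would have order at most $d^2$, contrary to (3.2).

2) Divide the plane into the sectors $\pm x\ge|y|$ and $\pm y\ge|x|$, and consider $x\ge|y|$. For small $r>0$, the section of $S$ by $x=r$ in this sector consists of at most $d+2$ segments $a\le y\le b$, possibly points. Their ends are Puiseux series in $r$ of ramification at most $d$. For each segment, a substitution $r=t^q$ with even $q\le2d^2$ makes $a,b$ even analytic functions of $t$. Put

$$P(t,u)=(1+u^2)^d\,p\Big(t^q,\frac{a+bu^2}{1+u^2}\Big).$$

The minimum of $p$ on the segment is attained at an end or along a half-branch of $p_y=0$. As in 1), it is non-negative for small $r$ if and only if (3.1) holds with $N=qd^2+1$. This gives $O(d)$ conditions, each of size $O(d^5)$ and linear in $(p,G)$. ∎

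## 4. METHOD OF ELIMINATION OF A SMALL PARAMETER

On a singular surface the small sections are no longer straight segments, and Assertion 2 does not apply. We replace it by a general property of shadows.

**Theorem 2.** Let the symmetric matrix $A(t;p,\lambda)$ be polynomial in $t$ and affine in the finite-dimensional vector $(p,\lambda)$. Put $K_t=\{p:\exists\lambda\ A(t;p,\lambda)\succeq0\}$. Then

$$K_{0+}=\{p:\ p\in K_t\text{ for all sufficiently small }t>0\}$$

is a shadow. The threshold for $t$ may depend on $p$.

**Proof.** Choose a semialgebraic function $\lambda(p,t)$ that solves the inequality whenever $p\in K_t$. By Lemma 2 there are $q,m$ such that each $\lambda(p,\cdot)$ is a Laurent series in $t^{1/q}$ of order at least $-m$. Define

$$e(p,t)=\min\{e\ge0:\ A(t;p,\lambda)+eI\succeq0\text{ for some }|\lambda|\le t^{-m-1}\}.$$

The minimum is attained by compactness, and $e$ is semialgebraic. By Lemma 2 there is an $m'$, independent of $p$, such that

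$$e(p,t)=O(t^{m'})\ \Longrightarrow\ e(p,t)=0\text{ for all small }t. \tag{4.1}$$

Put $t=s^{2q}$ and $N=2q(m+m')$. For a vector polynomial $\mu(s)$ of degree less than $N$ with undetermined coefficients, let

$$Q(s)=s^{2qm}A\big(s^{2q};\,p,\,s^{-2qm}\mu(s)\big)=\sum_lQ_ls^l .$$

This is a matrix polynomial, and each $Q_l$ is affine in $(p,\mu)$. We claim that $p\in K_{0+}$ if and only if there are $\mu$ and a block matrix $G=(G_{ij})_{0\le i,j<N}$ with

$$G\succeq0,\qquad Q_l=\sum_{i+j=l}G_{ij}\quad(0\le l<N). \tag{4.2}$$

**Necessity.** First use the whole series $\mu(s)=s^{2qm}\lambda(p,s^{2q})$, which is a power series in $s^2$. Then $Q(s)$ is analytic, and positive semidefinite for small $|s|$. By Rellich's theorem [16], it is diagonalized by an analytic orthogonal matrix. Its eigenvalues are non-negative analytic functions of $s$, hence squares. So $Q=B^{\mathsf T}B$ with $B=\sum B_is^i$. Take $G_{ij}=B_i^{\mathsf T}B_j$ and truncate $\mu$. The truncation does not change $Q_l$ for $l<N$.

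**Sufficiency.** By (4.2), $Q(s)=\sum s^{i+j}G_{ij}+O(s^N)\succeq-Cs^NI$. Hence $\lambda=s^{-2qm}\mu(s)$ satisfies $|\lambda|\le t^{-m-1}$ and $A(t;p,\lambda)\succeq-Ct^{m'}I$ for small $t$. By (4.1), $p\in K_{0+}$. ∎

## 5. THE CASE WHEN THE FEASIBLE SET HAS DIMENSION AT MOST 2

**Theorem 3.** If $S\subset\mathbb R^n$ is closed and semialgebraic and $\dim_0S\le2$, then $M_d(S)$ is a shadow for every $d$.

**Proof.** Take $X_i,\rho_i$ from Lemma 3. By compactness, $p\in M_d(S)$ if and only if each $p\circ\rho_i$ is non-negative near $\rho_i^{-1}(0)$ in $X_i(\mathbb R)$.

Suppose $X_i$ is a surface. Cover the real points of $\rho_i^{-1}(0)$ by finitely many open coordinate squares in which this set is one or both of the axes. We take the coordinates analytic and semialgebraic near the closed squares. Each such axis has a strip on either side. If $X_i$ is a curve, we use the two half-branches at each real point of $\rho_i^{-1}(0)$. If $X_i$ is a point, it imposes no condition.

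We obtain finitely many analytic semialgebraic maps $\pi(u,t)$, defined near $[-1,1]\times\{0\}$ and independent of $u$ in the case of curves. The inclusion $p\in M_d(S)$ is equivalent to the conditions

$$p(\pi(u,t))\ge0\quad\text{for all }|u|\le1\text{ and all small }t>0. \tag{5.1}$$

It suffices to treat one $\pi$.

By Lemma 2 there is an $N$ such that, for all $p\in\mathcal P_d$, the function $\min_{|u|\le1}p(\pi(u,t))$ is zero for small $t$ or has order less than $N$. Expand, uniformly in $u$,

$$p(\pi(u,t))=\sum_{j\le N}p_j(u)t^j+O(t^{N+1}).$$

The functions $p_j$ are continuous and semialgebraic in $u$, and linear in $p$. By the choice of $N$, condition (5.1) is equivalent to

$$t^N+\sum_{j\le N}p_j(u)t^j\ge0\quad\text{for all }|u|\le1\text{ and all small }t>0. \tag{5.2}$$

Let $1,f_1,\dots,f_r$ be a basis of the space spanned by $1$ and all the $p_j$ for $p\in\mathcal P_d$, $j\le N$. Let $K$ be the cone of functions in this space that are non-negative on $[-1,1]$. It is the cone of affine functions that are non-negative on the convex hull of the curve $(f_1(u),\dots,f_r(u))$. By Lemma 1 it is a shadow.

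Condition (5.2) says that $t^N+\sum t^jp_j\in K$ for all small $t>0$. Substitute this expression into the matrix inequality for $K$ and apply Theorem 2. ∎

Together with Assertion 1, this gives the corresponding statement for power series and for strict minima.

**Corollary 1.** Let $\dim_0S\le2$, and let $V$ be a finite-dimensional space of convergent power series vanishing at $0$. The elements of $V$ with a local minimum on $S$ at $0$ form a shadow. So do those with a strict local minimum.

**Corollary 2.** For a closed semialgebraic set of dimension at most 2, the polynomials of degree at most $d$ that are bounded below on it form a shadow.

**Proof.** We may assume the set is unbounded. Let $S$ be the closure of the image of its part $|x|\ge1$ under $x\mapsto x/|x|^2$. Then $p$ is bounded below if and only if $|x|^{2d+2}\big(p(x/|x|^2)+\lambda\big)\in M_{2d+2}(S)$ for some $\lambda$. ∎

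## 6. THE CASES WHEN THE CONDITIONS CANNOT BE CLOSED

We will need three auxiliary statements.

**Assertion 3.** Let $k=\dim_0S\ge2$. There are polynomials $D,D_1,\dots,D_{k-1}$, a non-empty open set $U\subset\mathbb R^{k-1}$ and an integer $m$ with the following property. For all sufficiently small $\tau>0$ and all $c\in U$ there is an $x\in S$ with

$$|x|^2=\tau,\qquad |D(x)|\ge\tau^m,\qquad D_i(x)/D(x)=c_i .$$

For $S=\mathbb R^n$ one can take $D=x_n$, $D_i=x_i$ and $m=1$.

**Proof.** In Lemma 3 some variety $X$ of dimension $k$ has a real point with $\rho=0$. Let $E$ be a component of the divisor of $|\rho|^2$ through this point. It is smooth there, so its real points are Zariski dense in it.

The field $\mathbb R(X)$ is algebraic over the subfield generated by the coordinates of $\rho$. The same is then true of the residue fields of the valuation $\operatorname{ord}_E$. Since $\mathbb R(E)$ has transcendence degree $k-1$, there are functions $c_i=(D_i/D)\circ\rho$, $i=1,\dots,k-1$, with algebraically independent restrictions to $E$.

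At a general real point of $E$, these functions and a local equation $t$ of $E$ are coordinates. There $D\circ\rho$ and $|\rho|^2$ are powers of $t$ times non-vanishing functions, the latter with a positive exponent. Let $c$ range over a small box and vary $t>0$. ∎

**Assertion 4.** Let $C$ be a non-empty intersection of an affine subspace with the set $\{z:A(z)\succeq0,\ g(z)\ge0\ \forall g\in T\}$. Let $L$ be the affine hull of $C$, let $z^*$ be a relatively interior point of $C$, and put

$$T^*=\{g|_L/g(z^*):\ g\in T,\ g(z^*)>0\}.$$

Then every affine function that is non-negative on $C$ equals, on $L$, a sum of at most $\dim L+1$ terms. Each term has the form $v^{\mathsf T}Av$, or the form $wh$ with $w\ge0$ and $h\in\overline{T^*}\cup\{1\}$.

**Proof.** An affine function that is non-negative on $C$ and vanishes at $z^*$ vanishes on $L$. Hence the functions $g\in T$ with $g(z^*)=0$ impose no condition on $L$. For the same reason $A(z)v=0$ on $L$ whenever $A(z^*)v=0$.

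Thus $C$ is defined in $L$ by the non-negativity of the functions in $\overline{T^*}\cup\{1\}$ and of the functions $v^{\mathsf T}Av$ with $v\perp\ker A(z^*)$ and $v^{\mathsf T}A(z^*)v=1$. All of them equal $1$ at $z^*$ and are non-negative on a fixed ball about $z^*$ in $L$. They form a compact set, so the convex cone they generate is closed. By the separation theorem it contains every affine function that is non-negative on $C$. Carathéodory's theorem bounds the number of terms. ∎

**Assertion 5.** Let $W$ be a finite-dimensional space of analytic germs at a point $b_0$, and let $f_\varepsilon\in W$. Suppose the functions $f_\varepsilon(b_0+\varepsilon\xi)$ are uniformly bounded on $|\xi|\le1$ as $\varepsilon\to0$. Then along a subsequence they converge to a polynomial, together with their derivatives, uniformly on every compact set.

**Proof.** Choose a basis $e_j$ of $W$ whose lowest Taylor forms, of degrees $m_j$, are linearly independent. The functions $\varepsilon^{-m_j}e_j(b_0+\varepsilon\xi)$ converge to these forms in the stated sense. Hence the coordinates of $f_\varepsilon(b_0+\varepsilon\xi)$ with respect to these functions are bounded. Pass to a subsequence along which they converge. ∎

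**Theorem 4.** Let $S$ be closed and semialgebraic with $k=\dim_0S\ge2$. There is a $d_0$ such that, for all $d\ge d_0$ and every set $K$ with $M_d^+(S)\subset K\subset M_d(S)$:

1) if $k\ge3$, then $K$ has no description (2.1) with $\dim T\le k-1$, and in particular $K$ is not a shadow;

2) if $k=2$, then $K$ has no description (2.1) with $\dim T\le1$ in which the matrix inequality is absent.

For $S=\mathbb R^n$ one can take $d_0=62$.

**Proof.** Suppose that such a description exists. In case 2) put $A=0$.

**Step 1. A family of polynomials.** In the notation of Assertion 3, assign to each polynomial $F(\tau,c)$ of degree at most 20 the polynomial

$$p_F=|x|^2D^{20}F\big(|x|^2,D_1/D,\dots,D_{k-1}/D\big)+|x|^{2(20m+8)}.$$

Let $d_0$ bound the degrees of all $p_F$. For $S=\mathbb R^n$ this gives 62.

If $F\ge0$ on $\mathbb R^k$, then $p_F\in M_d^+(S)\subset K$. Conversely, if $p_F\in K$, then Assertion 3 gives

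$$F(\tau,c)\ge-\tau^7\quad\text{for }c\in U\text{ and small }\tau>0. \tag{6.1}$$

Substitute $p=p_F$ in (2.1). This affine substitution does not increase $\dim T$. Let $C$ be the convex set of solutions $z=(F,\lambda)$.

**Step 2. Two-level curves.** For $a\in\mathbb R$ and $b=(b_1,\dots,b_{k-1})$, put

$$F_{a,b}(\tau)=F(\tau,\ a+b_1\tau,\ b_2,\dots,b_{k-1}).$$

Let $\ell_{a,b}(z)$ be its coefficient of $\tau^6$, and let

$$C_a=\{z\in C:\ F_{a,b}(\tau)=O(\tau^6)\text{ for all }b\}.$$

The set $C_a$ is a linear section of $C$. It is non-empty, since it contains a point with $F=0$. From now on let $(a,b)$ range over the open set where $(a,b_2,\dots,b_{k-1})\in U$. By (6.1), $\ell_{a,b}\ge0$ on $C_a$.

Apply Assertion 4 to $C_a$, writing $L_a,z_a,T_a$ for $L,z^*,T^*$. We obtain

$$\ell_{a,b}(z)=\sum_jv_j(a,b)^{\mathsf T}A(z)v_j(a,b)+\sum_iw_i(a,b)\,h_i(a,b)(z),\qquad z\in C_a, \tag{6.2}$$

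where $h_i(a,b)\in\overline{T_a}\cup\{1\}$ and all terms are non-negative. We regard $h_i(a,b)$ as an affine function on the whole space, by composing it with the orthogonal projection onto $L_a$.

The point $z_a$ and the functions $v_j,w_i,h_i$ can be chosen semialgebraically. So there is an open box $\Omega\subset\mathbb R^k$ of pairs $(a,b)$ on which they are analytic, each $w_i$ is positive (we drop those that vanish identically), and each $\partial h_i/\partial b$ has constant rank. Call $i$ *regular* if this rank is $k-1$.

**Step 3. Regular terms recur at neighbouring values of $a$.** Let $i$ be regular. The set $(\overline{T_a}\setminus T_a)\cup\{1\}$ has dimension less than $k-1$, and $h_i(a,\cdot)$ is an immersion. Hence $h_i(a,b)\in T_a$ outside a nowhere dense semialgebraic subset of $\Omega$. After shrinking $\Omega$, there is an analytic semialgebraic map $g_i:\Omega\to T$ such that

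$$h_i(a,b)=g_i(a,b)\big/g_i(a,b)(z_a)\quad\text{on }L_a. \tag{6.3}$$

By (6.3), $\partial g_i/\partial b$ has rank $k-1$. The full differential of $g_i$ has rank at most $\dim T\le k-1$. So its kernel is spanned by an analytic vector field whose $a$-component is $1$. The map $g_i$ is constant on the trajectories of this field.

Fix $(a_0,b_0)\in\Omega$. Following these trajectories for a short time, we find $a_1\ne a_0$ and a ball $B$ about $b_0$ such that, for every regular $i$,

$$\text{for each }b\in B\text{ there is }b'\text{ with }(a_1,b')\in\Omega\text{ and }g_i(a_1,b')=g_i(a_0,b). \tag{6.4}$$

For non-regular $i$ the rank is constant and less than $k-1$. After shrinking $B$, there is thus a nowhere vanishing analytic vector field $Y_i$ on $B$ along which $h_i(a_0,\cdot)$ is constant.

**Step 4. Removal of the regular terms.** Let $\Phi\ge0$ be any polynomial of degree at most 6 on $\mathbb R^{k-1}$. Then

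$$F=\tau^6\,\Phi\Big(\frac{c_1-a_0}{\tau},c_2,\dots,c_{k-1}\Big)\Big(\frac{c_1-a_1}{a_0-a_1}\Big)^8$$

is a non-negative polynomial of degree at most 20. So there is a point $z=(F,\lambda)\in C$. We have

$$F_{a_0,b}=\Phi(b)\tau^6+O(\tau^7),\qquad F_{a_1,b}=O(\tau^8).$$

Thus $z\in C_{a_0}\cap C_{a_1}$, $\ell_{a_0,b}(z)=\Phi(b)$ and $\ell_{a_1,b}(z)=0$.

All terms of (6.2) therefore vanish at $a=a_1$. By (6.3) and (6.4), the regular terms also vanish at $a=a_0$, $b\in B$. Omitting $a_0$ from the notation, we get

$$\Phi(b)=\sum_j\big|A(z)^{1/2}v_j(b)\big|^2+\sum_{i\text{ non-regular}}w_i(b)\,h_i(b)(z),\qquad b\in B. \tag{6.5}$$

On the right side only $z$ depends on $\Phi$.

**Step 5. The case $k=2$, $A=0$.** Here the non-regular $h_i(b)$ do not depend on $b$. Take $\Phi=(b-b_0)^2$. At $b=b_0$, equation (6.5) shows that all $h_i(z)$ vanish. Then $\Phi\equiv0$ on $B$, a contradiction.

**Step 6. The case $k\ge3$.** The Motzkin polynomial $\Psi(u,v)=u^4v^2+u^2v^4-3u^2v^2+1$ is non-negative and is not a sum of squares of polynomials [12]. Choose a linear surjection $\pi:\mathbb R^{k-1}\to\mathbb R^2$ with $\pi Y_i(b_0)\ne0$ for all non-regular $i$. Apply (6.5) to $\Phi(b)=\Psi(\pi(b-b_0)/\varepsilon)$, and put $b=b_0+\varepsilon\xi$.

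The entries of $A(z)^{1/2}v_j(b)$ and the functions $h_i(b)(z)$ lie in a finite-dimensional space of analytic functions of $b$ that does not depend on $\varepsilon$. They are uniformly bounded for $|\xi|\le1$, because all terms of (6.5) are non-negative and $w_i(b_0)>0$. By Assertion 5 we obtain in the limit an identity of polynomials

$$\Psi(\pi\xi)=\sum_lq_l(\xi)^2+\sum_iw_i(b_0)H_i(\xi).$$

Each $H_i$ is non-negative and is constant in the direction $Y_i(b_0)$.

The identity shows that $H_i$ is bounded, hence constant, on each fibre of $\pi$. Since $\pi Y_i(b_0)\ne0$, it is a non-negative polynomial in a single linear form, and so a sum of squares. Restricting to a plane complementary to $\ker\pi$, we find that $\Psi$ is a sum of squares, a contradiction. ∎

Example 1 now gives the following consequence.

**Corollary 3.** Let $n\ge2$ and $d\ge62$. Membership in $M_d(\mathbb R^n)$ cannot be expressed by the non-negativity of finitely many quasi-homogeneous forms in $n$ variables whose coefficients are affine in $p$ and in auxiliary unknowns. For $n\ge3$ this remains true if a linear matrix inequality is also allowed.

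**Remark 2.** Theorems 3 and 4 and Remark 1 determine the least number of parameters in (2.1) for large $d$. None are needed for $k\le2$, and exactly $k$ are needed for $k\ge3$. Theorem 4 concerns descriptions of the form (2.1) only. It does not restrict procedures that compute roots and branch on them, such as the algorithms in [1], [2].

## 7. THE CASE WHEN THERE ARE NO CONSTRAINTS AND THE DEGREE IS FIXED

For $S=\mathbb R^n$ the existence of a matrix criterion can be settled in each degree. The exceptional cases come from sums of two forms.

**Assertion 6.** Let $f,g$ be homogeneous forms of degrees $2m$ and $2m+1$, and let $f+g$ have a local minimum at $0$. If $m=1$, or if $m=2$ and $n=3$, then $f+g$ is a sum of squares of convergent power series.

**Proof.** Evaluating at $\pm\varepsilon x/|x|$ gives $|g|\le C|x|f$ with $C>0$. We may assume $f\neq0$. Let $V$ be the space of forms of degree $m$ whose squares are bounded by a multiple of $f$, and let $q=(q_1,\dots,q_r)^{\mathsf T}$ be a basis.

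For small $\varepsilon>0$ the form $f-\varepsilon\sum q_i^2$ is non-negative. It is a sum of squares, by diagonalization if $m=1$ and by Hilbert's theorem on ternary quartics if $m=2$. The squared forms lie in $V$, so $f=q^{\mathsf T}Gq$ with $G\succ0$. It suffices to prove

$$g\in(q_1,\dots,q_r)^2. \tag{7.1}$$

Indeed, then $f+g=q^{\mathsf T}(G+L(x))q$ with $L$ symmetric and linear in $x$, and $G+L(x)$ has an analytic square root near $0$.

If $m=1$, then $g$ vanishes to second order on the subspace $q=0$, which gives (7.1). Let $m=2$ and $n=3$. There are four cases.

*Case 1: the $q_i$ have a common real linear factor $l$.* Then $l^2$ divides $g$. The argument for $m=1$ applies to $g/l^2$ and the linear forms $q_i/l$.

*Case 2: $r=1$ and $q_1$ is irreducible over $\mathbb R$.* The form $q_1$ is indefinite, since $\pm q_1=\sum l_i^2$ would give $l_1^2\in V$. So its real zeros are Zariski dense in its zero set, and $|g|\le C|x|q_1^2$ implies that $q_1^2$ divides $g$.

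In the remaining cases the $q_i$ have no common factor.

*Case 3: all $q_i$ are singular at one real point, say $(0:0:1)$.* Then $f$ is a definite form in $x_1,x_2$, and $V$ consists of all quadratic forms in $x_1,x_2$. The bound on $g$ gives $g\in(x_1,x_2)^4$, which is (7.1).

*Case 4: at each real common zero some $q_i$ is nonsingular.* Let $Z\subset\mathbb P^2$ be the part of the scheme $q=0$ supported at real points, and let $I$ be its homogeneous ideal. A quadratic form in $I$ is locally bounded by a multiple of $|q|$, so $I_2=V$. If $Z$ is empty, (7.1) is clear.

At a point of $Z$, in suitable analytic coordinates, the ideal of $Z$ is $(\eta,\xi^j)$, and $|g|\le C(\eta^2+\xi^{2j})$. Hence every Taylor monomial $\xi^a\eta^b$ of $g$ has $a+jb\ge2j$ and lies in $(\eta,\xi^j)^2$. So $g$ belongs to the saturation of $I^2$.

By Bézout's theorem $Z$ has length at most 4. If the length is 4, then $Z$ is a complete intersection of two conics, and $I^2$ is saturated. If the length is 3, then $Z$ does not lie on a line, since that line would divide every $q_i$. Thus for length at most 3 the Castelnuovo–Mumford regularity of $I$ is at most 2. For ideals of zero-dimensional schemes one has $\operatorname{reg}I^2\le2\operatorname{reg}I$ [17]. So $I^2$ agrees with its saturation in degree 5.

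For every length, $I$ is generated in degrees at most 2. Therefore $g\in(I^2)_5=\mathbb R[x]_1\cdot I_2\cdot I_2$, which is (7.1). ∎

**Theorem 5.** The following conditions are equivalent:

1) $M_d(\mathbb R^n)$ is a shadow;

2) every $p\in M_d(\mathbb R^n)$ is a sum of squares of convergent power series;

3) $n\le2$, or $d\le3$, or $n=3$ and $d\le5$.

**Proof.** 3) ⇒ 2). Suppose first that the Hessian of $p$ has corank at most 2. By the splitting lemma, in suitable analytic coordinates $p$ is a sum of squares of coordinates and of a non-negative germ in at most two other variables. Such a germ is a sum of squares [6].

This covers $n\le2$, and also $n=3$ when the Hessian is non-zero. If $n=3$, $d\le5$ and the Hessian is zero, then the cubic part also vanishes, and Assertion 6 applies with $m=2$. If $d\le3$, it applies with $m=1$.

2) ⇒ 1). Take $N$ from Assertion 1, and let $w$ be the column of monomials of degree less than $N$. Then $p\in M_d(\mathbb R^n)$ if and only if $p=w^{\mathsf T}Gw+O(|x|^N)$ for some $G\succeq0$. This is a matrix inequality together with linear equations.

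1) ⇒ 3). If 3) fails, then either $n\ge3$ and $d\ge6$, or $n\ge4$ and $d\ge4$. A form has a local minimum at $0$ exactly when it is non-negative. So a linear section of $M_d(\mathbb R^n)$ is one of the cones in part 2) of Lemma 1, and $M_d(\mathbb R^n)$ is not a shadow. ∎
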